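\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{Ass}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\mt}{\widetilde{m}}
\newcommand{\IO}{I_{n,M}^{OOB}}

\title{A Short Proof of the Asymptotic Unbiasedness of the\\
Random Forest Permutation Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permutation importance of a Random Forest is a standard tool for finding the
informative covariates of a regression model. For independent features, Ramosaj
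and Pauly showed that it is unbiased for non-informative variables, and
asymptotically unbiased for informative ones if the infinite forest is
$L_2$-consistent. We give a short and self-contained proof. By symmetry, the
expected increase in squared error caused by a permutation is a linear functional
of the predictor. Averaging over the trees therefore gives an exact formula for
the bias, valid for any number of trees, from which both statements can be read
off. An example shows that independence has to be understood as mutual
independence, the form used in the original proof.
\end{abstract}

\section{Introduction}

A Random Forest \cite{breiman} predicts a response by averaging randomized
decision trees, each grown on a part of the data. The observations that a tree has
not seen form its \textit{Out-of-Bag} (OOB) sample and serve as a built-in test
set. They are also used for variable selection: one shuffles a covariate within
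each OOB sample and records how much worse the trees predict. The result is the
Random Forest permutation importance measure (RFPIM).

Empirical studies found that forest importance measures can mislead, in particular
for correlated features \cite{strobl07,strobl08}. A population version of the
RFPIM was studied in \cite{zhu,gregorutti}. Ramosaj and Pauly
\cite[Theorem~1]{rp} proved that, for independent features, the RFPIM estimates
this quantity without bias if the variable is non-informative, and with vanishing
bias otherwise. (Their journal article \cite{rp23} also treats consistency. We have
not examined its proofs, and our comparisons refer to \cite{rp}.) B\'enard, Da
Veiga and Scornet \cite{benard} later obtained $L_1$-convergence, also for
dependent features, and F\"oge et al.\ \cite{foege} a central limit theorem for
additive models. These two results rest on conditions that make the individual
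trees consistent. They do not contain the theorem of \cite{rp}, which asks for
consistency of the infinite forest only.

This is the difficulty of the theorem: the RFPIM is computed from squared errors
of single trees, whereas the hypothesis concerns their average. In \cite{rp}, each
of the two squared errors is split into three terms, which are evaluated one by
one. A remaining covariance is rewritten through a finite OOB forest. The number of
trees is then sent to infinity by a strong law and dominated convergence, and the
consistency of the limiting OOB forest is imported from \cite{rpvar}.

Our contribution is a proof that needs none of these steps. We observe that the
expected increase in squared error is \emph{linear} in the predictor, so that the
trees have on average the same importance as the forest. One conditioning step
then yields the exact bias for all variables at once. Some ingredients are
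familiar. The equality in law of the original and the permuted feature vector, and
a closing Cauchy--Schwarz inequality, are already used in \cite{rp}. Swapping a
feature with a copy is the principle behind knockoffs \cite{candes}, and it is
known that a null feature resampled from its exact conditional law has zero mean
importance for any fitted model, see \cite[Proposition~2]{reyero}. Our linear
functional is twice the expected conditional covariance on which Zhang and Janson
\cite{floodgate} base their floodgate method. At the true regression function it is
twice the unnormalized total Sobol index, see \cite{jansen,benard}. What we add is
the use of linearity to pass from the trees to the forest. None of the cited
results is needed in the proofs, which are given in the Appendix.

\section{Regression Model and Random Forest}\label{SecModel}

We work in the framework of \cite{rp}. The feature vector
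$\X=[X^{(1)},\dots,X^{(p)}]^\top\in[0,1]^p$ and the response are linked by
\begin{equation}\label{Model}
 Y=\mt(\X)+\epsilon ,
\end{equation}
where $\mt$ is measurable, and $\epsilon$ is independent of $\X$ with mean zero
and variance $\sigma^2\in(0,\infty)$. The \textit{informative} variables form a
set $\Sset\subseteq\{1,\dots,p\}$ such that $\mt(\X)=m(\X_{\Sset})$ for a
measurable function $m$ of the coordinates in $\Sset$. The training set $\Dn$
consists of $n$ independent copies $(\X_i,Y_i)$ of $(\X,Y)$.

A forest with $M$ trees is generated by independent copies $\Th_1,\dots,\Th_M$ of a
random element $\Th$, independent of $\Dn$. The element $\Th_t$ draws $a_n$
observations without replacement, and it draws $v_{try}$ candidate directions at
each node. Cells are cut level by level according to the CART criterion until
there are $t_n$ leaves, and a leaf predicts the mean response of the drawn
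observations in it (zero if there are none); see \cite{scornet}. We write
$T_t=m_{n,1}(\cdot\,;\Th_t,\Dn)$ for the $t$-th tree and $O_t$ for the set of the
$\gamma_n=n-a_n\ge2$ indices that it has not drawn. The infinite forest is
\begin{equation}\label{InfForest}
 m_n(\x)=\E_{\Th}[\,m_{n,1}(\x;\Th,\Dn)\,],
\end{equation}
where $\E_{\Th}$ integrates over $\Th$ only.

Just two properties of this construction enter the main proof. Given $\Th_t$, the
tree $T_t$ depends only on the observations with index outside $O_t$. Moreover,
$|T_t|\le\max_{i\le n}|Y_i|$, so that all expectations below are finite as soon as
$\E[\mt(\X)^2]<\infty$.

\section{Permutation Importance and Its Bias}\label{SecImp}

Fix $j\in\{1,\dots,p\}$. For each tree let $\pi_{j,t}$ be a permutation of $O_t$,
where the pair $(\Th_t,\pi_{j,t})$ is independent of $\Dn$. For $i\in O_t$, let
$\X_i^{\pi_{j,t}}$ be the vector $\X_i$ with its $j$-th coordinate taken from
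observation $\pi_{j,t}(i)$. The RFPIM is
\begin{equation}\label{RFPIM}
 \IO(j)=\frac{1}{M\gamma_n}\sum_{t=1}^M\sum_{i\in O_t}
 \Big\{\big(Y_i-T_t(\X_i^{\pi_{j,t}})\big)^2-\big(Y_i-T_t(\X_i)\big)^2\Big\}.
\end{equation}

To define its target, let $(\X,Y)$ be a new observation, independent of the data,
the $\Th_t$ and the permutations. Let $\X'$ be $\X$ with $X^{(j)}$ replaced by a
copy $Z$ that is independent of everything else. For a fixed function $f$ put
\[
 R_j(f)=\E\big[(Y-f(\X'))^2-(Y-f(\X))^2\big].
\]
The population importance of \cite{zhu,gregorutti} is $I(j)=R_j(\mt)$. The
conditions of \cite{rp} are as follows.

\begin{Ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
 \item\label{A1} The set $\Sset$ is not empty.
 \item\label{A2} The permutations have no fixed points: $\pi_{j,t}(i)\ne i$ for
 all $i\in O_t$.
 \item\label{A3} The features $X^{(1)},\dots,X^{(p)}$ are mutually independent.
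 \item\label{A4} The function $\mt$ is bounded.
 \item\label{A5} $\E[(m_n(\X)-\mt(\X))^2]\to0$ as $n\to\infty$.
\end{enumerate}
\end{Ass}

Condition \ref{A3} needs a comment. It is worded in \cite{rp} as pairwise
independence, but the proof there uses it in the form $\X'\stackrel{d}{=}\X$. This
says that $X^{(j)}$ is independent of the vector of the other features, and
requiring it for every $j$ is exactly mutual independence. The later paper
\cite{foege} states the condition in that form. No proof can manage with the literal
wording, because the theorem is then false (Section~\ref{SecExample}). We shall not
use \ref{A1}, and from \ref{A4} we only need $\E[\mt(\X)^2]<\infty$.

Although $R_j$ is defined through squares, it is linear under \ref{A3}. Write
\[
 \Delta_j=\mt(\X)-\mt(\X').
\]

\begin{proposition}\label{Linear}
Assume model \eqref{Model} with $\E[\mt(\X)^2]<\infty$ and \ref{A3}. Then every
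measurable $f$ with $\E[f(\X)^2]<\infty$ satisfies
\[
 R_j(f)=2\,\E[\Delta_j f(\X)].
\]
\end{proposition}

Applying this to a tree and to $\mt$ gives the main result.

\begin{theorem}\label{Main}
Assume model \eqref{Model} with $\E[\mt(\X)^2]<\infty$, sampling without
replacement, \ref{A2} and \ref{A3}. Then, for all $j$, $n$ and $M$,
\begin{equation}\label{Bias}
 \E[\IO(j)]-I(j)=2\,\E\big[\Delta_j\,\{m_n(\X)-\mt(\X)\}\big].
\end{equation}
In particular, $\E[\IO(j)]$ does not depend on $M$, and the following hold.
\begin{enumerate}[(a)]
 \item If $j\notin\Sset$, then $\E[\IO(j)]=0=I(j)$.
 \item If $j\in\Sset$ and \ref{A5} holds, then
 $\lim_{M\to\infty}\E[\IO(j)]=\E[I_{n,1}^{OOB}(j)]\to I(j)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the assertions of \cite[Theorem~1]{rp}. The limit in $M$
turns out to be superfluous. Two further consequences, which play no role in the
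proof of the theorem, are verified at the end of the Appendix.

\begin{enumerate}[(i)]
 \item Only the bias of the forest matters, not its variance. With
 $\overline m_n(\x)=\E[m_n(\x)]$,
 \[
  \big|\E[\IO(j)]-I(j)\big|^2\le 2\,I(j)\;\E\big[(\overline m_n(\X)-\mt(\X))^2\big].
 \]
 \item Suppose that, in place of \ref{A2}, $\pi_{j,t}$ is uniform on all
 permutations of $O_t$ given $\Th_t$. Then $\E[\IO(j)]$ is multiplied by
 $1-1/\gamma_n$. Hence (a) stays true, and so does (b) if $\gamma_n\to\infty$.
\end{enumerate}

\section{An Example with Pairwise Independent Features}\label{SecExample}

This section serves only to justify our reading of \ref{A3}. We use Bernstein's
classical triple of pairwise independent variables, which Ferreira \cite{ferreira}
employed to exhibit poor predictions of forests. Let $\X$ be uniform on the
four-point set
\[
 Q=\{\x\in\{0,1\}^3: x_1+x_2+x_3\text{ is even}\};
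\]
features with finite support are admitted in \cite{rp}. Take $\mt(\x)=x_1$, so
that $\Sset=\{1\}$, and let $\epsilon$ be standard normal. Grow the forest with
$v_{try}=2$, $t_n=4$ and $a_n=\lceil 2n/3\rceil$, $n\ge6$, and use permutations
without fixed points.

\begin{proposition}\label{Example}
In this model the features are pairwise independent, and \ref{A1}, \ref{A2},
\ref{A4} and \ref{A5} hold. The mean $\E[\IO(j)]$ does not depend on $M$, and
\[
 \liminf_{n\to\infty}\E[\IO(2)]\ge\frac1{54}>0=I(2),\qquad
 \limsup_{n\to\infty}\E[\IO(1)]\le\frac{13}{27}<\frac12=I(1).
\]
\end{proposition}

Thus both (a) and (b) fail. The reason is that a fixed proportion of the trees
learns the first feature from the other two.

\section{Conclusion}

For independent features, the mean of the RFPIM is a linear functional of the
infinite forest, and its target is the same functional of the regression function.
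The functional vanishes for a non-informative variable and is $L_2$-continuous for
every variable. These two facts are the two halves of the theorem of Ramosaj and
Pauly. The cut criterion is never used, so the proof covers other square
integrable base learners trained on subsamples as well. It concerns the mean only;
for the fluctuations of the RFPIM we refer to \cite{benard,foege}.

\section{Appendix}

We first prove Proposition~\ref{Linear} and Theorem~\ref{Main}. These two proofs
form the complete argument. The example and the claims (i) and (ii) are treated
afterwards.

\begin{proof}[Proof of Proposition~\ref{Linear}]
By \ref{A3}, interchanging $X^{(j)}$ and $Z$ does not change the joint law, so
$(\X,\X')\stackrel{d}{=}(\X',\X)$. Hence $\E[f(\X')^2]=\E[f(\X)^2]$ and
$\E[\mt(\X)f(\X')]=\E[\mt(\X')f(\X)]$. Expanding the squares, and using that
$\epsilon$ is centered and independent of $(\X,\X')$, we get
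\[
 R_j(f)=2\,\E\big[Y\{f(\X)-f(\X')\}\big]
       =2\,\E\big[\mt(\X)\{f(\X)-f(\X')\}\big]
       =2\,\E[\Delta_jf(\X)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Fix $t$ and condition on $\Th_t$, $\pi_{j,t}$ and the observations with index
outside $O_t$. Then $T_t$ is a fixed bounded function, while the observations in
$O_t$ are still independent copies of $(\X,Y)$. Since $\pi_{j,t}(i)\neq i$, each
triple $(Y_i,\X_i,\X_i^{\pi_{j,t}})$ with $i\in O_t$ has the law of $(Y,\X,\X')$.
So each of the $\gamma_n$ summands of tree $t$ in \eqref{RFPIM} has conditional
mean $R_j(T_t)$. The trees are identically distributed, and therefore
\begin{equation}\label{Chain}
 \E[\IO(j)]=\E[R_j(T_1)]=2\,\E[\Delta_jT_1(\X)]=2\,\E[\Delta_j\,m_n(\X)].
\end{equation}
The second equality is Proposition~\ref{Linear}, and the third integrates out
$\Th_1$ as in \eqref{InfForest}. Proposition~\ref{Linear} also gives
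$I(j)=2\,\E[\Delta_j\,\mt(\X)]$, and subtracting proves \eqref{Bias}.

If $j\notin\Sset$, then $\Delta_j=m(\X_{\Sset})-m(\X'_{\Sset})=0$ almost surely, so
both $\E[\IO(j)]$ and $I(j)$ vanish. For any $j$, the Cauchy--Schwarz inequality
bounds the absolute value of \eqref{Bias} by
$2\,\E[\Delta_j^2]^{1/2}\,\E[(m_n(\X)-\mt(\X))^2]^{1/2}$, which tends to zero under
\ref{A5}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Example}]
Any two coordinates of $\X$ are uniform on $\{0,1\}^2$, which gives pairwise
independence. Conditions \ref{A1}, \ref{A2} and \ref{A4} are clear. From
$Y-\mt(\X')=\Delta_j+\epsilon$ we get $I(j)=\E[\Delta_j^2]$, so $I(1)=1/2$ and
$I(2)=0$.

Let $N_{\mathbf q}$ count the observations drawn for $T_1$ whose feature vector is
$\mathbf q\in Q$. The event $B_n$ that all four counts are positive satisfies
$\Prob(B_n^c)\le4(3/4)^{a_n}$. As the noise is continuous, every cut that separates
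observations almost surely decreases the impurity, while other cuts do not. Each
coordinate splits $Q$ into two pairs. The points of such a pair differ in both
remaining coordinates, and at least one of these is among any two candidate
directions. On $B_n$, each of the four leaves therefore contains exactly one point
of $Q$, almost surely.

On $B_n$, let $T^*$ be the function equal to $q_1$ on the leaf containing
$\mathbf q$. On $B_n^c$, put $T^*=\mt$. In both cases $T^*=\mt$ on $Q$, and $T^*$
maps $\{0,1\}^3$ into $\{0,1\}$. On $B_n$, the value of $T_1-T^*$ on the leaf of
$\mathbf q$ is a mean of $N_{\mathbf q}$ noise variables. On $B_n^c$, we have
$|T_1-T^*|\le1+\max_{i\le n}|\epsilon_i|$. The noise is independent of the
features and of $\Th_1$, so
\begin{equation}\label{Approx}
 \E\Big[\sup_{\x}|T_1(\x)-T^*(\x)|^2\Big]
 \le\sum_{\mathbf q\in Q}\E\Big[\frac{1}{\max(N_{\mathbf q},1)}\Big]
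 +(2+2n)\,\Prob(B_n^c)\longrightarrow0 .
\end{equation}
By Jensen's inequality, \ref{A5} follows. The first equality in \eqref{Chain} was
derived without \ref{A3}. It shows that the mean does not depend on $M$, and with
\eqref{Approx} it yields
\[
 \E[\IO(j)]=\E[R_j(T^*)]+o(1)=\Prob\big(T^*(\X')\ne X^{(1)}\big)+o(1).
\]

Let $C_n$ be the event that $B_n$ occurs and that all three inner nodes receive the
candidate directions $\{2,3\}$. It is independent of $(\X,Z)$, and
$\Prob(C_n)\to1/27$. On $C_n$ we have $T^*(\x)=(x_2+x_3)\bmod 2$ for all
$\x\in\{0,1\}^3$. For $j=2$, the event $\{T^*(\X')\ne X^{(1)}\}$ thus contains
$C_n\cap\{Z\ne X^{(2)}\}$, whose probability tends to $1/54$. For $j=1$, it is
contained in $C_n^c\cap\{Z\ne X^{(1)}\}$, whose probability tends to $13/27$.
\end{proof}

\begin{proof}[Proof of (i)]
Define $g$ by $g(\X)=\E[\Delta_j\mid\X]$. Then $\mt(\X)-g(\X)=\E[\mt(\X')\mid\X]$
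does not depend on the $j$-th coordinate, so $R_j(\mt-g)=0$. By
Proposition~\ref{Linear}, $I(j)=R_j(g)=2\,\E[g(\X)^2]$. Integrating out $Z$ and
$\Dn$ turns the right side of \eqref{Bias} into
$2\,\E[g(\X)\{\overline m_n(\X)-\mt(\X)\}]$, and the Cauchy--Schwarz inequality
gives the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
Condition as in the proof of Theorem~\ref{Main}. A fixed point of $\pi_{j,t}$
contributes zero to \eqref{RFPIM}, and every other summand of tree $t$ still has
conditional mean $R_j(T_t)$. Given $\Th_t$ and $\Dn$, the expected proportion of
indices that are not fixed is $1-1/\gamma_n$. Hence
$\E[\IO(j)]=(1-1/\gamma_n)\,\E[R_j(T_1)]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{benard} C.~B\'enard, S.~Da Veiga and E.~Scornet, Mean decrease accuracy
for random forests: inconsistency, and a practical solution via the Sobol-MDA,
\textit{Biometrika} 109 (2022), 881--900.

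\bibitem{breiman} L.~Breiman, Random forests, \textit{Machine Learning} 45 (2001),
5--32.

\bibitem{candes} E.~Cand\`es, Y.~Fan, L.~Janson and J.~Lv, Panning for gold:
`model-X' knockoffs for high dimensional controlled variable selection,
\textit{J. R. Stat. Soc. Ser. B} 80 (2018), 551--577.

\bibitem{ferreira} J.~A.~Ferreira, Models under which random forests perform
badly; consequences for applications, arXiv:1910.00943.

\bibitem{foege} N.~F\"oge, L.~Schmid, M.~Ditzhaus and M.~Pauly, A central limit
theorem for the permutation importance measure, arXiv:2412.13020.

\bibitem{gregorutti} B.~Gregorutti, B.~Michel and P.~Saint-Pierre, Correlation and
variable importance in random forests, \textit{Statistics and Computing} 27
(2017), 659--678.

\bibitem{jansen} M.~J.~W.~Jansen, Analysis of variance designs for model output,
\textit{Computer Physics Communications} 117 (1999), 35--43.

\bibitem{rp} B.~Ramosaj and M.~Pauly, Asymptotic unbiasedness of the permutation
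importance measure in Random Forest models, arXiv:1912.03306 (2019).

\bibitem{rpvar} B.~Ramosaj and M.~Pauly, Consistent estimation of residual
variance with random forest Out-Of-Bag errors, \textit{Statistics \& Probability
Letters} 151 (2019), 49--57.

\bibitem{rp23} B.~Ramosaj and M.~Pauly, Consistent and unbiased variable selection
under independent features using Random Forest permutation importance,
\textit{Bernoulli} 29 (2023), 2101--2118.

\bibitem{reyero} A.~Reyero Lobo, P.~Neuvial and B.~Thirion, Conditional feature
importance revisited: double robustness, efficiency and inference,
arXiv:2501.17520.

\bibitem{scornet} E.~Scornet, G.~Biau and J.-P.~Vert, Consistency of random
forests, \textit{Annals of Statistics} 43 (2015), 1716--1741.

\bibitem{strobl07} C.~Strobl, A.-L.~Boulesteix, A.~Zeileis and T.~Hothorn, Bias in
random forest variable importance measures: illustrations, sources and a solution,
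\textit{BMC Bioinformatics} 8 (2007), 25.

\bibitem{strobl08} C.~Strobl, A.-L.~Boulesteix, T.~Kneib, T.~Augustin and
A.~Zeileis, Conditional variable importance for random forests, \textit{BMC
Bioinformatics} 9 (2008), 307.

\bibitem{floodgate} L.~Zhang and L.~Janson, Floodgate: inference for model-free
variable importance, arXiv:2007.01283.

\bibitem{zhu} R.~Zhu, D.~Zeng and M.~R.~Kosorok, Reinforcement learning trees,
\textit{J. Amer. Statist. Assoc.} 110 (2015), 1770--1784.

\end{thebibliography}

\end{document}
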